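# On cutting a few vertices from a graph, many times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected graph on $n$ vertices with edge costs, we look for $\ell$ disjoint sets of exactly $k$ vertices each, such that the total cost of their $\ell$ cuts is minimum. For $\ell=1$ this is the minimum $(k,n-k)$ cut problem. For $\ell=n/k$ it is perfectly balanced partitioning, which for general $k$ has no finite approximation ratio unless P = NP.

We show that for $k=O(\log n/\log\log n)$ and every $\ell$, a ratio of $3+\epsilon$ can be achieved in deterministic polynomial time, without violating the sizes. This range of $k$ is nearly the largest possible. Under the Exponential Time Hypothesis, no polynomial time algorithm achieves a finite ratio when $k$ may be as large as $(\log n)^{1+\alpha}$, for any fixed $\alpha>0$.

## 1 Introduction

Consider an undirected graph $G=(V,E)$ on $n$ vertices, in which every edge $e$ has a nonnegative integer cost $c_e$. For disjoint $X,Y\subseteq V$, write $c(X,Y)$ for the cost of the edges between them, and let $\delta(S)=c(S,V\setminus S)$. In the *disjoint $(k,n-k)$ cuts problem* we are given $G$ and integers $k\ge2$ and $\ell\le n/k$. We seek pairwise disjoint sets $S_1,\dots,S_\ell$, of exactly $k$ vertices each, that minimize $\sum_j\delta(S_j)$. The minimum is denoted $b_{k,\ell}$.

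Feige, Krauthgamer and Nissim [FKN03] showed that cutting off one small set is easy to approximate: for $\ell=1$ and $k=O(\log n)$ there is a randomized polynomial time approximation scheme (PTAS). We ask whether cutting off many small sets is also easy. The extreme case $\ell=n/k$ is *perfectly balanced partitioning*, since the objective is then twice the cost of the edges between the parts.

The sets cannot be chosen one at a time. Suppose that $k=\ell=3$ and $G$ consists of three isolated vertices and three isolated unit cost edges. Then $b_{3,3}=0$. The isolated vertices form an optimal first set, but after taking them we must cut an edge. Any finite approximation ratio thus requires solving a bin packing problem exactly, while also deciding which items to create.

**Related work.** For $\ell=1$ and general $k$, Räcke [Räc08] gives an $O(\log n)$ approximation. For $\ell=n/k$ and general $k$, Andreev and Räcke [AR06] show that every finite ratio is NP-hard to achieve. Even on trees, so is ratio $n^c$ for every $c<1$ [FF15]. Algorithms for general graphs therefore relax the sizes. The ratio is $O(\sqrt{\log n\log\ell})$ if parts may have $2k$ vertices [KNS09], and $O(\log n)$ if they may have $(1+\epsilon)k$ vertices [FF15].

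The closest work concerns the *$k$-edge separator* problem, where the parts have at most $k$ vertices but their number is unrestricted, so that no packing question arises. Lee [Lee17] gives an $O(\log k)$ approximation. Gupta, Lee, Li, Manurangsi and Włodarczyk [GLL+19] obtain ratio $2+\epsilon$ for unit costs in time $(k/\epsilon)^{O(k)}n^{O(1)}$, and show APX-hardness for $k=3$. Their problem is a special case of ours: add $(k-1)n$ isolated vertices and take $\ell=n$. In particular, our problem has no PTAS even for $k=3$, unless P = NP. We are not aware of an earlier constant ratio for exact sizes in general graphs when both $k$ and $\ell$ are unbounded.

The Exponential Time Hypothesis (ETH) implies lower bounds for bin packing in terms of the number of items or of bins [JLL16, BDW26]. We need a bound in terms of the bin capacity. The classical reductions [GJ79] use numbers whose magnitude is a higher power of the instance size, and so give hardness only when $k$ is a higher power of $\log n$.

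**Our results.** We prove the following theorem in Section 2. Throughout, poly stands for a polynomial in the input length.

**Theorem 1** *There is a deterministic algorithm that, given $G,k,\ell$ and $0<\epsilon\le1$, finds in time $(k/\epsilon)^{O(k)}\,\mathrm{poly}$ a family of $\ell$ disjoint sets of exactly $k$ vertices each, of total cost at most $(3+\epsilon)b_{k,\ell}$.*

**Corollary 1** *For every fixed $\epsilon>0$, perfectly balanced partitioning into parts of size $k=O(\log n/\log\log n)$ can be approximated in polynomial time within ratio $3+\epsilon$.*

In Section 3 we show that the running time is nearly optimal, even if we settle for an arbitrary finite ratio.

**Theorem 2** *Assume ETH. There is a constant $C$ such that no algorithm decides whether $b_{k,n/k}=0$ in time $2^{k/2^{C\sqrt{\log k}}}\,\mathrm{poly}$, even on disjoint unions of paths with unit costs. Moreover, for every fixed $\alpha>0$, no polynomial time algorithm achieves a finite approximation ratio on the instances with $\ell=n/k$ and $k\le(\log n)^{1+\alpha}$.*

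Under ETH, the best polynomial time ratio therefore passes from constant to infinite at $k=(\log n)^{1\pm o(1)}$. The constant 3 comes from the following fact, in which the distribution does not depend on $S$.

**Theorem 3** *For every $G$ and $k$ there is a distribution over partitions of $V$ into clusters of at most $k$ vertices, with the following property. For every set $S$ of at most $k$ vertices, the expected cost of the edges inside $S$ that join different clusters is at most $\delta(S)$.*

Section 4 treats unequal sizes and gives weaker guarantees for $k=O(\log n)$.

**Techniques.** As in [FKN03], we first form clusters and then combine pieces whose sizes add up correctly. The random contractions used there suit any one set with small probability, whereas we need clusters that suit all $\ell$ sets together. We obtain them by a duality argument in the spirit of [CV02, Räc08]. Its oracle is a derandomized form of the rounding of Kleinberg and Tardos [KT02], which is also used in [GLL+19]. The candidate sets are grown greedily, in the manner of [BEPT15].

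The main difficulty is that our clusters may have to be cut further before they can be packed. This is a block-structured integer program. The general algorithms for such programs [EHK18] have an exponent quadratic in $k$, which would limit $k$ to about $\sqrt{\log n}$. We solve the program only approximately, and then restore exact feasibility by a few additional cheap cuts. This is possible because cutting a piece never hurts a packing. The argument borrows greedy splitting from [SV95], a subset sum count from [ES06], and rounding along a balanced tree from [Lam14].

## 2 The algorithm

A *clustering* is a partition of $V$ into clusters of at most $k$ vertices. For a clustering $Q$, let $I_Q(S)$ be the cost of the edges inside $S$ that join different clusters. Algorithm CARVE consists of (i) a clustering stage, which produces a list of clusterings, and (ii) a combining stage, which is applied to each of them. We describe both stages, summarize them in Figure 1, and then give the analysis.

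### The clustering stage

Let $q=k+\lceil k/\epsilon\rceil$. For $X\subseteq V$, let $N(X)$ consist of the $q$ vertices $v\notin X$ with largest $c(X,\{v\})$, or of all vertices outside $X$ if there are fewer. Ties are broken by a fixed order. Let $\mathcal F$ be the smallest family that contains the singletons, and contains $X\cup\{v\}$ whenever $X\in\mathcal F$, $|X|<k$ and $v\in N(X)$. Then $|\mathcal F|\le nq^k$.

Consider the following system in nonnegative variables $\lambda_A$, for $A\in\mathcal F$:
$$\sum_{A\in\mathcal F}\lambda_A\big(I_Q(A)-\delta(A)\big)\ge1\qquad\text{for every clustering }Q.\tag{1}$$
Lemma 4 below finds a violated inequality for every $\lambda\ge0$. With this separation oracle, the ellipsoid method [GLS88] produces polynomially many (in $|\mathcal F|$ and the input length) of these inequalities that already have no nonnegative solution. The stage outputs the corresponding list $\mathcal Q$ of clusterings.

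### The combining stage

Fix a clustering $Q=\{C_1,C_2,\dots\}$. A *choice* for a cluster is a possibly empty family $\pi$ of disjoint nonempty subsets of the cluster, called *pieces*. Its cost is $\mathrm{cost}(\pi)=\sum_{P\in\pi}\delta(P)$. Its *profile* $x(\pi)\in\mathbb Z_{\ge0}^k$ counts the pieces of each size. A *selection* $\Pi=(\pi_1,\pi_2,\dots)$ makes a choice for every cluster. All quantities defined for choices extend to selections by summation.

A profile is *feasible* if from pieces with this profile one can form $\ell$ disjoint groups, each of total size exactly $k$. Some pieces may be left over. A selection is feasible if its profile is. Since $\delta$ is subadditive, a feasible selection yields a solution to our problem of no larger cost. Let $B$ be the minimum cost of a feasible selection.

*Steps and types.* A *step* changes a choice either by creating a new piece from uncovered vertices, or by splitting a piece in two. The *type* of the step is the resulting change in the profile, namely $\mathbf e_a$ or $\mathbf e_a+\mathbf e_b-\mathbf e_{a+b}$, where $\mathbf e_a$ is a unit vector. There are at most $k^2$ types. A choice $\pi'$ *refines* $\pi$ if every piece of $\pi$ is a union of pieces of $\pi'$. In this case $\pi'$ can be reached from $\pi$ by a sequence of steps. Every sequence of steps has length at most $k$, since each step increases the number of pieces.

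*Chains.* For each cluster $C_i$ we build a chain of choices, starting from $\sigma_i^0=\emptyset$. Given $\sigma_i^{t-1}$, let $X$ minimize $\delta(X)$ among the subsets of $C_i$ that are not unions of its pieces. If $X$ contains uncovered vertices, make them a new piece. Otherwise $X$ cuts some piece $P$, and we split $P$ into $P\cap X$ and $P\setminus X$. The result is $\sigma_i^t$, and the *price* of this step is $p_i^t=\delta(X)$.

Prices are nondecreasing along a chain, and the chain ends with all the singletons of $C_i$. For a choice $\pi$ for $C_i$, let $t(\pi)$ be the least $t$ such that $\sigma_i^t$ refines $\pi$.

*Completions.* We guess $\beta\in\{0,1,2,4,\dots\}$ with $B\le\beta\le2B$. For each type, take the chain steps of this type and of price at most $\beta$, from all clusters, and sort them by increasing price. *Mark* the shortest prefix whose total price exceeds $2k\beta$, or all these steps if there is no such prefix. Let $m_i$ be the index of the last marked step in the chain of $C_i$, or 0 if there is none.

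The *completion* of a choice $\pi$ for $C_i$ is $\hat\pi=\sigma_i^{\max\{m_i,t(\pi)\}}$. Fix a sequence of steps from $\pi$ to $\hat\pi$ that first reaches $\sigma_i^{t(\pi)}$ and then follows the chain. Let $r_\tau(\pi)$ be the number of steps of type $\tau$ in this sequence. We think of these steps as a reserve that can be used later. Let $s_\tau(\pi)$ be the number of steps of type $\tau$ in the chain of $C_i$ whose index $t$ satisfies $m_i<t\le t(\pi)$. Then
$$x(\hat\pi)=x(\pi)+\sum_\tau r_\tau(\pi)\,\tau=x(\sigma_i^{m_i})+\sum_\tau s_\tau(\pi)\,\tau.\tag{2}$$

*Signatures.* Keeping track of all the types is too expensive, so we express them through a few. A *basis* is a list $\rho_1,\dots,\rho_h$ of $h<8k$ distinct types, such that every type can be written as
$$\tau=\sum_jL_{j\tau}\rho_j\qquad\text{with }L_{j\tau}\in\{-1,0,1\}.$$
We guess a basis. For each $\tau$ we fix such a representation that uses the shortest possible prefix of the list. Put $y_j(\pi)=\sum_\tau L_{j\tau}\big(s_\tau(\pi)-r_\tau(\pi)\big)$. By (2), every selection satisfies
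$$x(\Pi)=\sum_ix(\sigma_i^{m_i})+\sum_jy_j(\Pi)\,\rho_j.\tag{3}$$
The *signature* of $\pi$ consists of the $3h$ nonnegative integers
$$r_{\rho_j}(\pi),\qquad y_j^+(\pi)=\max\{y_j(\pi),0\},\qquad y_j^-(\pi)=\max\{-y_j(\pi),0\}.$$
The signature of a selection is the sum of the signatures of its choices, so $y_j(\Pi)=y_j^+(\Pi)-y_j^-(\Pi)$. Its entries are at most $2kn$.

*Dynamic programming.* Let $\eta=\epsilon/(384k^8)$, $D=\lceil\log_2n\rceil$ and $\gamma=\eta/(2D)$. Divide the nonnegative integers into the buckets $\{0\}$ and $[(1+\gamma)^a,(1+\gamma)^{a+1})$ for $a=0,1,\dots$. Two signatures are *similar* if in every coordinate they lie in the same bucket.

Place the clusters at the leaves of a binary tree of depth at most $D$. The list of a leaf contains all choices for its cluster. At an internal node, join every partial selection in the list of one child with every one in the list of the other. From each class of similar signatures, keep only a cheapest partial selection.

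*Repair.* Let $\Pi=(\pi_1,\pi_2,\dots)$ be in the list of the root, and let $K_j=\{i:r_{\rho_j}(\pi_i)\ge1\}$. For each $j$, pick the $\lfloor4\eta k^3|K_j|\rfloor$ indices $i\in K_j$ with smallest $\mathrm{cost}(\hat\pi_i)$. The *repair* of $\Pi$ replaces $\pi_i$ by $\hat\pi_i$ for every $i$ that was picked at least once.

> **Algorithm CARVE.**
> Input: A graph, integers $k,\ell$, and $\epsilon$.
> Output: $\ell$ disjoint sets of $k$ vertices.
>
> 1. Compute $\mathcal F$ and the list $\mathcal Q$ of clusterings.
> 2. For every $Q\in\mathcal Q$, every value of $\beta$ and every basis:
>    - 2.1. compute the list of the root by dynamic programming;
>    - 2.2. repair every selection in it, and test the result for feasibility.
> 3. Output the $\ell$ groups of the cheapest feasible selection found.

Figure 1: Algorithm for disjoint $(k,n-k)$ cuts

### The analysis

**Lemma 2** *Algorithm CARVE runs in time $(k/\epsilon)^{O(k)}\,\mathrm{poly}$.*

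*Proof:* Step 1 is polynomial in $|\mathcal F|$ and the input length. Since $B\le2\sum_ec_e$, there are polynomially many values of $\beta$. There are $k^{O(k)}$ candidate bases, and each is checked by listing its $3^h$ combinations. A cluster has at most $(k+1)^k$ choices. The number of similarity classes is $(\eta^{-1}\log n)^{O(k)}$, which is within the claimed bound because $(\ln n)^k\le k!\,n$.

To test a profile $x$, use a variable for each partition of the integer $k$, counting the groups of that shape. Require $\ell$ groups in all, with at most $x_a$ pieces of size $a$. After adding slack variables there are $k+1$ equations and at most $2^k+k$ nonnegative integer variables. The coefficients are at most $k$ and the right-hand sides are at most $n$. Eisenbrand and Weismantel [EW20] solve such a program with $m$ equations and coefficients bounded by $\Delta$ in time $(m\Delta)^{O(m)}$, times a polynomial in the number of variables and the largest right-hand side. $\square$

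The plan of the analysis is to break an optimal solution into members of $\mathcal F$, and then to break these along a clustering in $\mathcal Q$. This gives a feasible selection of cost about $3b_{k,\ell}$. The combining stage then finds one that is almost as cheap.

**Lemma 3** *Every set $S$ of at most $k$ vertices can be partitioned into sets $A\in\mathcal F$ with $\sum_A\delta(A)\le(1+2\epsilon)\delta(S)$.*

*Proof:* Start with $U=S$, and repeatedly remove from $U$ a maximal subset $A$ that belongs to $\mathcal F$. Suppose that $A\ne U$. By maximality $N(A)$ is disjoint from $U$. Hence $|N(A)|=q$, and at least $k/\epsilon$ of its vertices lie outside $S$. Each of these is joined to $A$ at least as heavily as any vertex of $U\setminus A$, and so $c(A,U\setminus A)\le\epsilon\,c(A,V\setminus S)$. Summing over the removed sets, the edges between them cost at most $\epsilon\,\delta(S)$. $\square$

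**Lemma 4** *Let $\mathcal F$ be any family of sets of at most $k$ vertices that contains the singletons. Given $\mathcal F$ and weights $\lambda_A\ge0$, one can find in polynomial time a clustering $Q$ with*
$$\sum_A\lambda_AI_Q(A)\le\sum_A\lambda_A\delta(A).\tag{4}$$

*Proof:* For an edge $e$, let $f_e$ be the total weight of the sets that contain both its endpoints, and $g_e$ the total weight of those that contain exactly one. The left side of (4) is the sum of $c_ef_e$ over the edges between clusters. The right side is $\sum_ec_eg_e$.

Let $U\neq\emptyset$ be the set of vertices not yet clustered, and define
$$\mathrm{gain}(A)=\sum_{e\subseteq U,\ |e\cap A|=2}c_eg_e\;-\sum_{e\subseteq U,\ |e\cap A|=1}c_ef_e.$$
Then $\sum_A\lambda_A\,\mathrm{gain}(A)=\sum_{e\subseteq U}c_e(f_eg_e-g_ef_e)=0$, and the sets disjoint from $U$ have gain 0. If some set of positive weight meets $U$, then one such set has nonnegative gain. Otherwise $f_e=0$ inside $U$, and any singleton of $U$ has gain 0.

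In both cases we find a set $A$ that meets $U$ and has nonnegative gain. Make $A\cap U$ a cluster and continue. Adding up the gains shows that the sum of $c_ef_e$ over edges between clusters is at most the sum of $c_eg_e$ over edges inside clusters. $\square$

Theorem 3 follows from Lemma 4 and the minimax theorem, by taking the family of all sets of at most $k$ vertices. For the algorithm we use the following consequence.

**Corollary 5** *Some $Q\in\mathcal Q$ has a feasible selection of total size $k\ell$ and cost at most $3(1+2\epsilon)b_{k,\ell}$.*

*Proof:* Apply Lemma 3 to each set of an optimal solution. Let $\lambda_A=1$ for the resulting parts and $\lambda_A=0$ otherwise. Some $Q\in\mathcal Q$ satisfies (4), since otherwise a multiple of $\lambda$ would satisfy (1) for all $Q\in\mathcal Q$. The nonempty intersections of the parts with the clusters of $Q$ form a feasible selection. Its cost is
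$$\sum_A\lambda_A\big(\delta(A)+2I_Q(A)\big)\le3\sum_A\lambda_A\delta(A)\le3(1+2\epsilon)b_{k,\ell}.\qquad\square$$

We turn to the combining stage. The next lemma says that feasibility is preserved when types are added to a profile as vectors, whether or not they correspond to steps on the same pieces.

**Lemma 6** *Let $x,x'\in\mathbb Z_{\ge0}^k$, where $x'-x$ is a nonnegative integer combination of types. If $x$ is feasible, then so is $x'$.*

*Proof:* Take abstract pieces with profile $x$, and carry out the steps in the combination. Perform the creations first, and then the splits in decreasing order of the size being split. When we reach size $a$, all steps that produce this size have been performed. The number of pieces of size $a$ is then $x'_a\ge0$ plus the number of splits required of them, so all these splits can be performed. No step destroys feasibility. $\square$

The marking ensures that every cheap selection has a large reserve, and that using all of it is not too expensive.

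**Lemma 7** *Every selection $\Pi=(\pi_1,\pi_2,\dots)$ of cost at most $\beta$ satisfies:*

*(a) $s_\tau(\Pi)\le r_\tau(\Pi)$ for every type $\tau$;*

*(b) $\sum_i\mathrm{cost}(\hat\pi_i)\le6k^4\beta$.*

*Proof:* Call the first $t(\pi_i)$ steps in the chain of $C_i$ *touched*. If step $t$ is touched, then some piece of $\pi_i$ is not a union of pieces of $\sigma_i^{t-1}$, and so $p_i^t\le\mathrm{cost}(\pi_i)$. Hence each touched step has price at most $\beta$, and their total price is at most $k\beta$.

(a) The steps counted by $s_\tau(\Pi)$ are touched and unmarked. If there is such a step, then the marked steps of type $\tau$ have total price greater than $2k\beta$. Let $p>0$ be the largest of their prices. The steps counted by $s_\tau(\Pi)$ have price at least $p$, so $s_\tau(\Pi)\le k\beta/p$. The marked untouched steps of type $\tau$ have total price greater than $k\beta$, so there are more than $k\beta/p$ of them. Each has an index $t$ with $t(\pi_i)<t\le m_i$, and is therefore counted by $r_\tau(\Pi)$.

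(b) An edge that leaves a piece of $\sigma_i^t$ either leaves a piece of $\sigma_i^{t-1}$, or leaves the set $X$ used in step $t$. An edge leaves at most two pieces, so
$$\mathrm{cost}(\sigma_i^t)\le2(p_i^1+\dots+p_i^t)\le2kp_i^t.$$
The marked steps of each type have total price at most $(2k+1)\beta$. The completions that equal $\sigma_i^{m_i}$ thus cost at most $2k\cdot k^2(2k+1)\beta\le5k^4\beta$ in total. The others equal $\sigma_i^{t(\pi_i)}$, and cost at most $2k\beta$ in total. $\square$

**Lemma 8** *For every selection $\Pi^*$ there is a basis in which $L_{j\tau}\ne0$ implies $r_\tau(\Pi^*)\le r_{\rho_j}(\Pi^*)$.*

*Proof:* Scan the types in nonincreasing order of $r_\tau(\Pi^*)$. Append a type to the list unless it is a $\{-1,0,1\}$ combination of the types already there. Every type $\tau$ is then represented by a prefix consisting of types scanned no later than $\tau$, which gives the implication.

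It remains to bound the length of the list. Its subset sums are distinct. Indeed, if two subsets had the same sum, the last element of their symmetric difference would not have been appended. A list with $8k$ elements would therefore give $256^k$ distinct integer vectors of $\ell_1$ norm at most $24k$. But there are at most $2^k\binom{25k}{k}\le(50e)^k<256^k$ such vectors. $\square$

**Lemma 9** *For every clustering, the combining stage finds a feasible selection of cost at most $(1+\epsilon)B$.*

*Proof:* Fix a feasible selection $\Pi^*$ of cost $B$. Consider the iteration with $B\le\beta\le2B$ and with the basis of Lemma 8. By Lemmas 7(a) and 8,
$$y_j^+(\Pi^*)+y_j^-(\Pi^*)\le\sum_\tau|L_{j\tau}|\big(s_\tau(\Pi^*)+r_\tau(\Pi^*)\big)\le2k^2r_{\rho_j}(\Pi^*).\tag{5}$$

Compare the list of a node of height $t$ with the restriction of $\Pi^*$ to the clusters below that node. By induction, the list contains a partial selection of no larger cost, whose signature is within a factor $(1+\gamma)^t$ in every coordinate. Indeed, adding nonnegative vectors preserves the factor, and passing to a similar signature loses at most $1+\gamma$. Since $(1+\gamma)^D\le1+\eta$, the list of the root contains a selection $\Pi$ of cost at most $B$ whose signature is within a factor $1+\eta$ of that of $\Pi^*$.

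By (5), and since $r_{\rho_j}(\Pi)\le k|K_j|$,
$$y_j(\Pi^*)-y_j(\Pi)\le2\eta k^2r_{\rho_j}(\Pi^*)\le4\eta k^2r_{\rho_j}(\Pi)\le4\eta k^3|K_j|.$$
The left side is an integer, so it is at most $\lfloor4\eta k^3|K_j|\rfloor$.

Let $\Pi'$ be the repair of $\Pi$, and let $r'_\tau$ be the sum of $r_\tau(\pi_i)$ over the picked indices $i$. The indices picked for $j$ ensure that $r'_{\rho_j}\ge y_j(\Pi^*)-y_j(\Pi)$. By (2) and (3),
$$x(\Pi')-x(\Pi^*)=\sum_\tau r'_\tau\,\tau-\sum_j\big(y_j(\Pi^*)-y_j(\Pi)\big)\rho_j.$$
This is a nonnegative integer combination of types, so $\Pi'$ is feasible by Lemma 6.

Finally, for each $j$ we picked the cheapest completions in $K_j$, and at most a $4\eta k^3$ fraction of them. By Lemma 7(b), the repair adds a cost of at most
$$8k\cdot4\eta k^3\cdot6k^4\beta\le384\eta k^8B=\epsilon B.\qquad\square$$

By Corollary 5 and Lemma 9, the output costs at most $3(1+2\epsilon)(1+\epsilon)b_{k,\ell}\le(3+15\epsilon)b_{k,\ell}$. Replacing $\epsilon$ by $\epsilon/15$ and using Lemma 2 proves Theorem 1.

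## 3 Hardness

To prove Theorem 2 we encode a formula as a bin packing instance whose capacity is almost linear in the size of the formula. We lay the formula out in a grid of high dimension, as is done for geometric problems in [MS14]. We then turn grid points into integers, using Behrend's squared norm [Beh46] to exclude unintended sums. The use of two items per edge follows the reduction to 4-Partition in [GJ79].

An instance of the *orientation problem* is a loopless multigraph with positive integer edge weights $w(e)$ and node demands $g(v)$, where $\sum_vg(v)=\sum_ew(e)$. The question is whether every edge can be given to one of its endpoints so that each node $v$ receives weight exactly $g(v)$.

**Lemma 10** *Assume ETH. For some constant $\Delta\geq 3$, the orientation problem on $N$ nodes, with all degrees, weights and demands at most $\Delta$, cannot be solved in time $2^{o(N)}$.*

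*Proof:* By the sparsification lemma [IPZ01], ETH excludes time $2^{o(M)}$ for 3SAT with $M$ clauses. The standard linear size reductions (copying variables, followed by a constant size gadget for each clause [Sch78]) give the same for 1-in-3 SAT with a bounded number of occurrences per variable.

For a variable $z$ with $a$ occurrences, create nodes $z,\bar z$ of demand $a$, joined by an edge of weight $a$. For a clause, create a node of demand 1 and a node of demand 2. Join the first by unit edges to the three literals of the clause, and the second to their negations. The total demand and the total weight are both nine times the number of clauses.

Each of $z,\bar z$ has $a$ unit edges. The one that receives the edge $z\bar z$ must give all of its unit edges away, and we call it true. The other must keep all of them. The demands of a clause are then met exactly when it has one true literal. $\square$

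We may subdivide an edge of weight $w$ by a node of demand $w$, giving both halves weight $w$. This changes neither the answer nor the equality of total demand and total weight. Write $E(v)$ for the set of edges at a node $v$.

**Lemma 11** *An instance from Lemma 10 can be subdivided, and its edges assigned nonnegative integer vectors $\phi(e)$, in deterministic polynomial time so that the following hold.*

*(a) If a multiset of $|E(v)|$ edges has the same sum of vectors as $E(v)$, then it equals $E(v)$.*

*(b) For $d=\lceil\sqrt{\log_2N}\rceil$, the vectors have $d$ coordinates smaller than $2^d$, and $\Delta+1$ further coordinates bounded by $2^{O(d)}$.*

*Proof:* We may assume that $N$ is large. Let $q=2^d$, so that $N\le q^d\le N2^{O(d)}$. Place the nodes independently and uniformly in the grid $\{0,\dots,q-1\}^d$. Route each edge from one endpoint to the other by unit steps, correcting the coordinates in order.

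A route can visit a point $z$ only if, for some $j$, the first $j-1$ coordinates of its target and the last $d-j$ coordinates of its source agree with $z$. This has probability at most $dq^{1-d}$. Split the edges into $2\Delta$ matchings, and let $Y_{z,M}$ count the routes of a matching $M$ that visit $z$. The routes within a matching are independent, so
$$\sum_{z,M}\mathbf E\big[2^{Y_{z,M}}\big]\le2\Delta q^d\big(1+dq^{1-d}\big)^N\le2\Delta q^de^{dq}<2^{3dq}.$$
After any of the nodes are placed, each conditional expectation is still a product over the edges of $M$. The method of conditional expectations therefore finds, in polynomial time, a placement in which at most $6\Delta dq$ routes visit each point.

If the route of an edge is $z_0,\dots,z_r$, subdivide the edge into $r+1$ edges, and give them the *positions* $z_0,\dots,z_r$ in order. Denote the position of $e$ by $z(e)$. The edges at an original node all have the same position, and the two edges at a new node have adjacent positions. Greedily assign integer colors $\chi(e)=O(d^2q)$ so that distinct edges with equal or adjacent positions get different colors. Set
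$$\phi(e)=\big(z(e),\ \|z(e)\|_2^2,\ \chi(e),\ \chi(e)^2,\dots,\chi(e)^\Delta\big).$$
Part (b) is immediate.

For (a), let $F$ be such a multiset and let $f\in E(v)$. The first $\Delta$ power sums determine a multiset of a given size at most $\Delta$, so $F$ contains an edge $f'$ of color $\chi(f)$. Expanding the squares gives
$$\sum_{e\in F}\|z(e)-z(f)\|_2^2=\sum_{e\in E(v)}\|z(e)-z(f)\|_2^2\le1.$$
The position of $f'$ is thus equal or adjacent to that of $f$, and hence $f'=f$. So $F$ contains $E(v)$, and the two have the same size. $\square$

*Proof of Theorem 2:* Take the subdivided instance. Let $\Phi(e)$ be the mixed radix integer whose digits, from the least significant, are 0, then the coordinates of $\phi(e)$, and then a leading 1. The first radix is $\Delta^2+1$. The radix of a coordinate of $\phi$ is one more than $\Delta$ times its largest possible value. Let $Z$ be the product of these radices, which is the place value of the leading digit, and put $k=2(\Delta+1)Z$. By Lemma 11(b),
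$$N\le k\le N2^{C'\sqrt{\log N}}$$
for some constant $C'$.

For every edge $e$, create a *light* item of size $\Phi(e)$ and a *heavy* item of size $\Phi(e)+w(e)$. For every node $v$, create an item of size $k-T_v$, where
$$T_v=g(v)+\sum_{e\in E(v)}\Phi(e).$$
No carries occur in this sum, or in a sum of at most $\Delta$ edge items. In particular, $T_v<(|E(v)|+1)Z\le k/2$. The total size of the items is $k\ell$, where $\ell$ is the number of nodes. Let $G$ have, for each item, a separate path with that many vertices. Then $b_{k,\ell}=0$ if and only if the items can be divided into $\ell$ groups of total size $k$ each.

A valid orientation gives such a division. The group of $v$ contains the item of $v$, the heavy items of the edges given to $v$, and the light items of its other edges.

Conversely, consider any such division. Node items are larger than $k/2$, so each group has exactly one. The edge items in the group of $v$ sum to $T_v$. Each is at least $Z$, so there are at most $|E(v)|$ of them, and no carries occur. The leading digit shows that there are exactly $|E(v)|$. By Lemma 11(a), the group contains one item of each edge in $E(v)$. The least significant digit shows that the edges of its heavy items have total weight $g(v)$. Giving each edge to the endpoint that holds its heavy item is therefore a valid orientation.

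The graph has size $N^{O(1)}$, and $k/2^{(C'+1)\sqrt{\log k}}=o(N)$. The first claim of the theorem now follows from Lemma 10.

For the second claim, add paths on $k$ vertices, increasing $\ell$ accordingly, until $k\le(\log n)^{1+\alpha}$. This does not affect whether the optimum is zero. The resulting graph has size $2^{o(N)}$, because $k^{1/(1+\alpha)}=o(N)$. An algorithm with a finite ratio decides whether the optimum is zero, so a polynomial time one would contradict Lemma 10. $\square$

## 4 Extensions

**Unequal sizes.** Theorem 1 also holds when the sets have prescribed sizes $k_1,\dots,k_\ell\le k$. Only the definition of a feasible profile changes. Its integer program now has an equation for the number of groups of each size, and hence at most $2k$ equations. Upper bounds on the sizes of the parts of a partition are handled by adding isolated vertices to fill the spare room.

**Sets of logarithmic size.** For $k=O(\log n)$ and fixed $\epsilon$, the clustering stage can be run in randomized polynomial time. The proof of [FKN03, Lemma 4] does not use the optimality of the set that it fixes, and shows the following. For any set $S$ of $k$ vertices, with probability at least $e^{-k/\epsilon}$, random contraction reaches a state in which $S$ is a union of merged sets whose cut costs sum to at most $(1+2\epsilon)\delta(S)$.

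Let $\mathcal F$ contain the singletons and all merged sets of size at most $k$ from $\lceil2e^{k/\epsilon}\ln n\rceil$ independent runs. With probability at least $1-1/n$, the conclusion of Lemma 3 holds for every set of a fixed optimal solution, and so Corollary 5 holds. Dynamic programming over the subsets of a cluster finds its cheapest choice for each profile in time $2^{O(k)}\,\mathrm{poly}$. There are then two ways to finish in polynomial time.

If also $\ell=O(\log n)$, there are only $2^{O(\sqrt{k\ell})}=n^{O(1)}$ profiles of total size at most $k\ell$, by the standard bound on the number of integer partitions. Dynamic programming over the clusters finds the cheapest selection for each profile, and dynamic programming over the groups finds the feasible profiles. We obtain ratio $3+\epsilon$ with high probability.

For arbitrary $\ell$, we can find at least $\ell-k(k+1)$ disjoint sets of size $k$ with total cost at most $(3+\epsilon)b_{k,\ell}$, again with high probability. Solve the linear program that takes a convex combination of choices for each cluster, and fractional numbers of groups of each shape that sum to $\ell$ and use exactly the chosen profile. It has $k+1$ equations besides the one for each cluster. In an optimal basic solution, the number of fractional clusters plus the number of shapes used is therefore at most $k+1$. Discard the fractional clusters and round the numbers of groups down. Each discarded cluster removes at most $k$ pieces and so spoils at most $k$ groups, and each shape loses less than one group.

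We do not know whether all $\ell$ sets can be found at a constant ratio in polynomial time when $k=\Theta(\log n)$ and $\ell$ is arbitrary, or whether the constant 3 can be improved.
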